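# Near-Optimal Federated Learning with Unit-Battery Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning when client $i$ must recharge for $E_i$ rounds after every participation. For smooth, strongly convex losses, Güler and Yener gave a sublinear convergence bound that grows with $\max_iE_i^2$. We give a scheme that converges at an accelerated linear rate down to the statistical error. It needs no bound on the gradients, one unit of stored energy per client, and no coordination of scheduling decisions. We also prove a converse for all randomized schemes, even with unlimited batteries. For ill-conditioned problems and small target error, the two bounds agree up to a constant when the number of distinct renewal cycles is bounded. For every energy profile, they agree up to a subpolynomial factor.

## I. Introduction

A device that lives on harvested energy cannot train whenever it is asked to. Güler and Yener [1] model this by giving client $i$ a renewal cycle of $E_i$ rounds. Their Theorem 1, read with the constant supplied by their Lemma 2, has an error term of order
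$$\frac{\kappa E_{\max}^2TG^2}{\mu R}$$
after $R$ rounds. Here $\mu$ is the strong convexity parameter, $\kappa$ is the condition number, $T$ is the number of local gradients per round, and $G^2$ bounds their second moments.

Later work has improved parts of this picture. For equally weighted clients, MIFA [2] attains the optimal statistical term, with a remainder of order $1/R^2$. FOCUS [3] converges linearly under random participation, without acceleration. Variance reduction for harvesting devices is studied experimentally in [4], and periodic schedules for nonsmooth problems are analyzed in [5]. The best accelerated guarantee we know that respects the energy constraint comes from collecting gradients until the slowest client has reported [6] and applying the method of [7]. It spends order $E_{\max}\sqrt\kappa$ rounds to halve the optimization error.

Accelerated variance reduction [8]–[10] can be faster, but it samples clients independently over time. In our setting, a client that has just participated has probability zero of participating next. Inverse-probability weighting is then biased once we condition on the past. This is also true of the scheduler in [1], and we use no result from that paper.

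We show that this obstacle can be overcome. Let $p_i$ be the weight of client $i$ and $\sigma_i^2$ its gradient variance, and define
$$\tau=\sqrt\kappa+\max_iE_i\big(1+\sqrt{p_i\kappa}\big),\qquad V=\frac1T\sum_ip_i^2E_i\sigma_i^2. \tag{1}$$
Our scheme reduces an initial error $\Delta$ to $\varepsilon$ in
$$\chi\Big(\tau\log\frac{2\Delta}{\varepsilon}+E_{\max}\log(2\kappa)+\frac{V}{\mu\varepsilon}\Big) \tag{2}$$
rounds. The factor $\chi$ is a constant if there are boundedly many distinct cycles, and it is always $\exp\big(O(\sqrt{\log(2E_{\max}/E_{\min})})\big)$. Thus a long cycle multiplies the client's own $\sqrt{p_i\kappa}$ instead of $\sqrt\kappa$. This can be polynomially better even than the guarantee of [9], which ignores the energy constraint.

We use several known ideas:

- stored gradients, as in SAGA [12];
- inexact accelerated proximal steps [13]–[15];
- averaging over the unused clients to analyze sampling without replacement [16];
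- restarts [7] and recursive regularization [17];
- for the converse, the split chain of [18] and the hidden directions and flattened links of [19], [20].

The per-client count $\sqrt{p_i\kappa}$ appears in the serial complexity of [10]. Our main contribution is a recursion over energy time scales, together with an error bound (Lemma 5) that holds despite the recharging periods at every scale.

## II. Problem Formulation

### A. Federated Learning Setup

A server and $N$ clients minimize
$$F(w)=\sum_{i=1}^Np_iF_i(w),\qquad w\in\mathbb R^d,$$
where $p_i>0$ and $\sum_ip_i=1$. The minimizer is $w^*$ and the minimum is $F^*$. The initial model satisfies $F(w_0)-F^*\le\Delta$.

Time is divided into rounds. A participating client receives a message, computes at most $T$ stochastic gradients $\nabla F_i(w,\xi)$, and replies within the round. Throughout, $C$ denotes a universal constant whose value may change between uses.

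### B. Energy Profile of the Clients

A participation costs one unit of energy, which client $i$ collects in $E_i$ rounds. Every client starts with one unit. We distinguish two constraints.

- **Unit battery:** any two participations of client $i$ are at least $E_i$ rounds apart.
- **Unlimited battery:** client $i$ participates at most $\lceil R/E_i\rceil$ times in the first $R$ rounds.

The rule in [1], one participation per window of $E_i$ rounds, lies between these. Our scheme obeys the stricter constraint, and our converse assumes only the weaker one.

**Main Problem.** How many rounds are needed to output $\hat w$ with $\mathbb EF(\hat w)-F^*\le\varepsilon$?

## III. Federated Learning over Nested Energy Cycles

For now, suppose that the cycles take $m$ values $t_1<\dots<t_m$, each dividing the next. Theorem 1 removes this restriction by rounding. A client with $E_i=t_j$ has *class* $j$. Put $t_0=1$, and let $t_{m+1}$ be a multiple of $t_m$ chosen below.

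Each $F_i$ will be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. We write
$$f_i=p_i\Big(F_i-\frac\mu2\|\cdot\|^2\Big),\qquad L_i=p_iL,\qquad \nu_i=\frac{p_i^2\sigma_i^2}{T}.$$

### A. Client scheduling

Training is organized into nested *calls* of levels $0,\dots,m+1$. A call of level $0$ is one round. A call of level $j\ge1$ begins with $t_j$ idle rounds and then makes two *passes*. Each pass consists of $k$ calls of level $j-1$, its *children*. We set
$$r=\frac{t_j}{t_{j-1}},\qquad k=16r,\qquad A_s=\frac{s^2}{k^2},\qquad \alpha_s=A_s-A_{s-1}=\frac{2s-1}{k^2}.$$

In a call of level $j$, clients of class below $j$ are *fast* and the others are *slow*. Each client has a weight $\omega_i\ge0$ in each call. At level $m+1$ all weights are $1$, and they are passed down as follows.

- A fast client has weight $1$ in every child.
- A slow client privately picks one of the $2k$ children, choosing child $s$ of either pass with probability $\alpha_s/2$. Its weight is $2\omega_i/\alpha_s$ in that child and $0$ in all others.

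A client participates in a round exactly when its weight there is positive. As in [1], it therefore selects one random round per window on its own.

### B. Local training

A participating client receives a point $z$ and returns
$$\hat g_i(z)=p_i\Big(\frac1T\sum_{l=1}^T\nabla F_i(z,\xi_l)-\mu z\Big).$$

### C. Global model update

**Algorithm 1 (a call of level $j$).** The inputs are a quadratic $q$ with Hessian $\lambda I$, a starting point $c$, stored gradients $y_i$, and weights $\omega_i$. Whenever $\omega_i=0$, set $y_i^+=y_i$.

1. If $j=0$, set $y_i^+=\hat g_i(c)$ for every participating client and go to step 4.
2. Otherwise put $\beta=r^2\lambda$ and $\eta=\lambda/32$. Start each pass afresh from $u_0=v_0=c$ and $y_{i,0}=y_i$. For $s=1,\dots,k$:
   - Set $z_s=(A_{s-1}u_{s-1}+\alpha_sv_{s-1})/A_s$.
   - Run child $s$ with quadratic $q+\frac\beta2\|\cdot-z_s\|^2$ and starting point $z_s$. Its stored gradients are $y_i$ for slow clients and $y_{i,s-1}$ for fast clients. Call its outputs $(y_{i,s})_i$, $g_s$ and $u_s$.
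   - Let $v_s$ minimize $\frac\eta2\|x-c\|^2+A_sq(x)+\sum_{l\le s}\alpha_l\langle g_l,x\rangle$.
3. For a slow client, take $y_i^+$ from the child it picked. For a fast client, let $y_i^+$ be the mean of $\sum_s\alpha_sy_{i,s}$ over the two passes.
4. Output $(y_i^+)_i$, the vector $g=\sum_i[y_i+\omega_i(y_i^+-y_i)]$, and the minimizer $x^+$ of $q+\langle g,\cdot\rangle$.

In the first round of training, all clients report $y_i=\hat g_i(w_0)$. The server then makes a sequence of calls of level $m+1$. The first starts from $w_0$, and each later one starts from the preceding outputs $x^+$ and $y_i^+$. Each call has a target $\varepsilon'$.

- **Phase 1.** For $l=1,\dots,\lceil\log_2(4\Delta/\varepsilon)\rceil$, use $q=\frac\mu2\|\cdot\|^2$ and $\varepsilon'=2^{-l}\Delta$.
- **Phase 2.** For $l=1,\dots,\lceil\log_2\kappa\rceil$, first add $\frac\lambda2\|\cdot-c\|^2$ to $q$, where $c$ is the latest output point. This doubles $\lambda$. Use $\varepsilon'=(3/4)^l\varepsilon/4$.

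The last output point is $\hat w$. In each call, $t_{m+1}$ is the least multiple of $t_m$ such that
$$t_{m+1}\ge\max\Big\{4\sqrt{\frac{K\Lambda}{\lambda}},\ \frac{9KV}{\lambda\varepsilon'}\Big\},\qquad K=2^{16(m+2)},\quad \Lambda=\max\{L,\max_iE_i^2L_i\}. \tag{3}$$

## IV. Convergence Analysis

**Assumption 1** (Strong convexity). Each $F_i$ is $\mu$-strongly convex.

**Assumption 2** (Smoothness). Each $F_i$ is $L$-smooth.

**Assumption 3** (Variance bound). Every gradient uses a fresh independent sample. At every $w$, the vector $\nabla F_i(w,\xi)$ has mean $\nabla F_i(w)$ and variance at most $\sigma_i^2$.

It follows that $f_i$ is convex and $L_i$-smooth, and that $\hat g_i(z)$ has mean $\nabla f_i(z)$ and variance at most $\nu_i$. All iterates have finite second moments.

**Lemma 1** (Energy feasibility). The schedule obeys the unit-battery constraint, and a call of level $j$ lasts at most $33^jt_j$ rounds.

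*Proof.* A client of class $j$ participates exactly once in each call of level $j$, and each such call begins with $t_j$ idle rounds. By induction, the duration is at most $t_j+32r\cdot33^{j-1}t_{j-1}\le33^jt_j$. ∎

### A. The error of a call

We analyze a call before its weights are revealed. Fix its level $j$ and its inputs $q,c,y_i$. The parameters of the clients are as follows.

- The slow clients have independent random weights $\omega_i\in\{0,h_i\}$, where $h_i>0$. We put $\gamma_i=\mathbb E\omega_i$ and $h_i'=h_i$.
- For fast clients, $\omega_i=\gamma_i=1$. We put $h_i'=E_i/t_j$ and $h_i=(h_i')^2$.

The *objective* of the call is
$$P(x)=q(x)+\sum_i\big[\gamma_if_i(x)+(1-\gamma_i)\langle y_i,x\rangle\big].$$
Its minimizer $\hat x$ does not depend on the random weights.

If $\omega_i>0$, then $y_i^+$ is a convex combination of messages $\hat g_i(z)$, with coefficients determined by the schedule. Let $a_i$ be the same combination of the tangent planes of $f_i$ at those points, and put $\zeta_i=y_i^+-\nabla a_i$. Then $a_i\le f_i$. Given the schedule, $\zeta_i$ has mean zero and, by convexity, second moment at most $\nu_i$.

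Define the *model*
$$M(x)=q(x)+\sum_i\big[\omega_i\big(a_i(x)+\langle\zeta_i,x\rangle\big)+(1-\omega_i)\langle y_i,x\rangle\big].$$
The function $M-q$ is affine with slope $g$, so $x^+$ minimizes $M$. Put $S(x)=P(x)-\mathbb EM(x)$. The *error* of the call is
$$\Phi=P(\hat x)-\mathbb E\min M=S(\hat x)+\frac\lambda2\mathbb E\|x^+-\hat x\|^2. \tag{4}$$

**Lemma 2** (Accuracy of the stored gradients). For every fixed $x$,
$$\mathbb E\sum_i\frac{\omega_i}{2L_i}\|\nabla a_i-\nabla f_i(x)\|^2\le S(x), \tag{5}$$
$$\sum_i\frac{\gamma_i}{L_i}\|\nabla f_i(x)-\nabla f_i(\hat x)\|^2\le4S(x)+4\Phi. \tag{6}$$

*Proof.* We have $S(x)=\mathbb E\sum_i\omega_i(f_i-a_i)(x)$. A nonnegative $L_i$-smooth function $\varphi$ satisfies $\varphi\ge\|\nabla\varphi\|^2/(2L_i)$. Applying this to $f_i-a_i$ gives (5).

For (6), write $\gamma_i=\mathbb E\omega_i$, add and subtract $\nabla a_i$, and apply (5) at $x$ and at $\hat x$. Finally use $S(\hat x)\le\Phi$. ∎

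Now let $j\ge1$ and consider the first pass. Let $\mathcal F_s$ record the weights, draws and samples in children $1,\dots,s-1$. It does not reveal $\omega_i$ for a slow client that has not yet been used.

**Lemma 3** (Conditional law of the schedule). Given $\mathcal F_s$, child $s$ is a call of the form above, with curvature $\lambda'=\lambda+\beta$ and the following parameters.

| Client's role in the parent | $h_{i,s}$ | $h'_{i,s}$ | $\gamma_{i,s}$ |
|---|---|---|---|
| slow | $2h_i/\alpha_s$ | $2h_i'/\alpha_s$ | at most $2\gamma_i$ |
| fast | $r^2h_i$ | $rh_i'$ | $1$ |

The sequences $(\gamma_{i,s})_s$ are $(\mathcal F_s)$-martingales starting at $\gamma_i$. They are independent over $i$, and $\operatorname{Var}\gamma_{i,s}\le\gamma_ih_i$.

*Proof.* The inputs of child $s$, apart from its weights, are $\mathcal F_s$-measurable. The second row follows from the definitions. This includes class $j-1$, whose clients are slow in the child with constant weight $1=r^2h_i=rh_i'$.

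For a slow client put $\rho_i=\gamma_i/h_i\le1$. It has positive weight in child $s$ with probability $\rho_i\alpha_s/2$. These events are disjoint over $s$ and independent over clients. Hence the weights in child $s$ are conditionally independent, with means
$$\gamma_{i,s}=\frac{\gamma_i\,\mathbf 1\{i\text{ is unused in children }1,\dots,s-1\}}{1-\rho_iA_{s-1}/2}.$$
The denominator is the probability of the event in the numerator, and these events decrease with $s$. This gives the martingale property. The denominator is at least $1/2$, so $\gamma_{i,s}\le2\gamma_i$ and $\operatorname{Var}\gamma_{i,s}\le\gamma_i^2\le\gamma_ih_i$. ∎

Let $P_s$ be $P$ with each $\gamma_i$ replaced by $\gamma_{i,s}$. The objective of child $s$ is $P_s+\frac\beta2\|\cdot-z_s\|^2$, and its minimizer $\hat x_s$ is $\mathcal F_s$-measurable. Write its model as $M_s+\frac\beta2\|\cdot-z_s\|^2$. Let $S_s=P_s-\mathbb E[M_s\mid\mathcal F_s]$, and let $\Phi_s$ be the expectation of its conditional error.

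Put $\bar M=\sum_s\alpha_sM_s$, with minimizer $\bar x$. The model $M$ is the mean of $\bar M$ and its counterpart from the second pass, and these two have the same law. Since the minimum is a concave functional,
$$\Phi\le\bar\Phi:=P(\hat x)-\mathbb E\min\bar M=\sum_s\alpha_s\mathbb ES_s(\hat x)+\frac\lambda2\mathbb E\|\bar x-\hat x\|^2. \tag{7}$$

We use the abbreviations
$$Q=\sum_i\gamma_ih_i\|y_i-\nabla f_i(\hat x)\|^2,\qquad Z=\sum_i\gamma_ih_i'\nu_i,$$
$$X=\frac\beta2\sum_sA_s\mathbb E\|\hat x_s-z_s\|^2,\qquad Y=\sum_{s\ge2}A_{s-1}\mathbb ES_s(\hat x_{s-1}),\qquad W=\sum_sA_s\Phi_s.$$
All five are nonnegative, and $Q$ and $Z$ are defined at level $0$ as well.

**Lemma 4** (Progress of one pass).
$$\tfrac34\bar\Phi+X+Y\le\eta\|c-\hat x\|^2+\frac Q{2\lambda}+3W. \tag{8}$$

*Proof.* Let $\psi_s=\frac\eta2\|\cdot-c\|^2+\sum_{l\le s}\alpha_lM_l$. Its minimizer is $v_s$. Denote its minimum by $\psi_s^*$, so that $\psi_0^*=0$. By strong convexity,
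$$\psi_s^*\ge\psi_{s-1}^*+\frac\eta2\|v_s-v_{s-1}\|^2+\alpha_sM_s(v_s).$$
Put $x'=(A_{s-1}\hat x_{s-1}+\alpha_sv_s)/A_s$, omitting terms with the factor $A_0=0$. By convexity,
$$\alpha_sM_s(v_s)\ge A_sM_s(x')-A_{s-1}M_s(\hat x_{s-1}).$$
Since $\beta\alpha_s^2/A_s\le4\beta/k^2=\eta/2$, the definition of $z_s$ gives
$$\frac{A_s\beta}2\|x'-z_s\|^2\le\beta A_{s-1}\|\hat x_{s-1}-u_{s-1}\|^2+\frac\eta2\|v_s-v_{s-1}\|^2.$$
Combining the three inequalities,
$$\psi_s^*-\psi_{s-1}^*\ge A_s\min\Big(M_s+\frac\beta2\|\cdot-z_s\|^2\Big)-A_{s-1}M_s(\hat x_{s-1})-\beta A_{s-1}\|\hat x_{s-1}-u_{s-1}\|^2.$$

We take expectations term by term. By (4), the minimum has expectation
$$\mathbb EP_s(\hat x_s)+\frac\beta2\mathbb E\|\hat x_s-z_s\|^2-\Phi_s,$$
and $\beta\,\mathbb E\|\hat x_{s-1}-u_{s-1}\|^2\le2\Phi_{s-1}$. The point $\hat x_{s-1}$ is $\mathcal F_{s-1}$-measurable, so the martingale property gives
$$\mathbb EM_s(\hat x_{s-1})=\mathbb EP_{s-1}(\hat x_{s-1})-\mathbb ES_s(\hat x_{s-1}).$$
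Summing over $s$ now yields
$$\mathbb E\psi_k^*\ge\mathbb EP_k(\hat x_k)+X+Y-3W. \tag{9}$$

Strong convexity gives $P_k(\hat x_k)\ge P_k(\hat x)-\|\nabla P_k(\hat x)\|^2/(2\lambda)$, where
$$\nabla P_k(\hat x)=\sum_i(\gamma_{i,k}-\gamma_i)(\nabla f_i(\hat x)-y_i).$$
By Lemma 3, it follows that $\mathbb EP_k(\hat x_k)\ge P(\hat x)-Q/(2\lambda)$.

In the other direction, evaluating $\psi_k$ at $\bar x$ and using (7) gives
$$\mathbb E\psi_k^*\le P(\hat x)-\bar\Phi+\eta\|c-\hat x\|^2+\eta\,\mathbb E\|\bar x-\hat x\|^2.$$
The last term is at most $\bar\Phi/16$. Substituting both bounds into (9) proves (8). ∎

**Lemma 5** (Error of a call). Let $K_j=2^{16(j+1)}$. If a call of level $j$ satisfies
$$\lambda\ge K_j\max\Big\{t_j^{-2}\sum_i\gamma_iL_i,\ \max_ih_iL_i\Big\}, \tag{10}$$
then
$$\Phi\le\frac\lambda{16}\|c-\hat x\|^2+\frac{K_j}\lambda(Q+Z). \tag{11}$$

*Proof.* We use induction on $j$.

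*Level $0$.* Put $D=\|c-\hat x\|$. By (4), $\Phi=S(\hat x)+\mathbb E\|\nabla M(\hat x)\|^2/(2\lambda)$. The function $\mathbb EM-q$ is the tangent plane of $P-q$ at $c$, and $P-q$ is $(\lambda/K_0)$-smooth. Hence
$$S(\hat x)\le\frac{\lambda D^2}{2K_0},\qquad \|\mathbb E\nabla M(\hat x)\|\le\frac{\lambda D}{K_0}.$$
By independence over clients and (10), the variance of $\nabla M(\hat x)$ is at most
$$\sum_i\gamma_ih_i\big(\|\nabla f_i(c)-y_i\|^2+\nu_i\big)\le2Q+Z+\frac{2\lambda^2D^2}{K_0^2}.$$
These estimates imply (11).

*The children satisfy (10).* Let $j\ge1$. We have $r^2\lambda\le\lambda'\le2\beta$ and $\alpha_s\ge1/k^2$. By Lemma 3,
$$\frac{h_{i,s}}{\lambda'}\le\frac{512h_i}\lambda,\qquad \frac{\sum_i\gamma_{i,s}L_i}{\lambda't_{j-1}^2}\le\frac{2\sum_i\gamma_iL_i}{\lambda t_j^2}.$$
The induction hypothesis therefore applies conditionally to each child. Writing $Q_s,Z_s$ for the child's quantities, we obtain
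$$W\le\frac X4+K_{j-1}\Sigma,\qquad \Sigma:=\sum_s\frac{A_s}{\lambda'}\mathbb E(Q_s+Z_s). \tag{12}$$
We split $\Sigma$ into three parts. We will use $h_i/\lambda\le1/(K_jL_i)$, which follows from (10).

*Unchanged stored gradients.* Consider the terms of $Q_s$ for slow clients, and those for fast clients when $s=1$. In these terms the stored gradient is $y_i$. Since $A_s\le k^2\alpha_s^2$ and $A_1=\alpha_1$, we have
$$\frac{A_sh_{i,s}}{\lambda'}\le\frac{512\,\alpha_sh_i}\lambda. \tag{13}$$
Add and subtract $\nabla f_i(\hat x)$, use $\mathbb E\gamma_{i,s}=\gamma_i$, and apply (6) to child $s$. The contribution to $\Sigma$ is at most
$$\frac{1024Q}\lambda+\frac{4096}{K_j}\sum_s\alpha_s\big(\mathbb ES_s(\hat x)+\Phi_s\big)\le\frac{1024Q}\lambda+\frac{4096}{K_j}(\bar\Phi+W).$$
The last step uses (7) and $\alpha_s\le A_s$.

*Refreshed stored gradients.* For a fast client and $s\ge2$, we have $h_{i,s}/\lambda'\le h_i/\lambda$. With $a_{i,s-1}$ and $\zeta_{i,s-1}$ taken from child $s-1$,
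$$y_{i,s-1}-\nabla f_i(\hat x_s)=\zeta_{i,s-1}+\big[\nabla a_{i,s-1}-\nabla f_i(\hat x_{s-1})\big]+\big[\nabla f_i(\hat x_{s-1})-\nabla f_i(\hat x_s)\big].$$
Apply (5) to child $s-1$ and (6) to child $s$. The contribution to $\Sigma$ is at most
$$\sum_{s\ge2}A_s\Big[\frac3\lambda\sum_{i\text{ fast}}h_i\nu_i+\frac{6\Phi_{s-1}+12\,\mathbb ES_s(\hat x_{s-1})+12\Phi_s}{K_j}\Big]\le\frac{48Z}\lambda+\frac{36W+48Y}{K_j}.$$
Here we used $A_s\le4A_{s-1}$ and $\sum_sA_s\le k$. We also used $kh_i\le16h_i'$, which holds because $h_i'\le1/r$ for a fast client.

*Gradient noise.* The terms $Z_s$ contribute at most $512Z/\lambda$. For slow clients this follows from (13). For fast clients it follows from $krh_i'/\lambda'\le16h_i'/\lambda$.

*Combining the parts.* Put $U=K_j(Q+Z)/\lambda$. We have shown that
$$\Sigma\le\frac{5000}{K_j}\,(U+\bar\Phi+W+Y).$$
Since $5000K_{j-1}/K_j\le1/13$, inequality (12) gives
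$$3W\le X+\tfrac14(U+\bar\Phi+Y).$$
Insert this in (8) and use $Q/(2\lambda)\le U/4$. The result is $\frac12\bar\Phi\le\frac\lambda{32}\|c-\hat x\|^2+\frac12U$. Together with (7), this proves (11). ∎

### B. Convergence guarantee

**Theorem 1.** Let Assumptions 1–3 hold. Let the cycles be arbitrary positive integers taking $m_0$ distinct values, and let $0<\varepsilon\le\Delta$. After suitably rounding the cycles upward, the scheme of Section III obeys the unit-battery constraint and achieves $\mathbb EF(\hat w)-F^*\le\varepsilon$ within the number of rounds in (2), where
$$\chi=\exp\Big(C\min\Big\{m_0,\sqrt{\log(2E_{\max}/E_{\min})}\Big\}\Big).$$
Consequently, for every horizon $R\ge3\chi E_{\max}\log(2\kappa)$, one can achieve
$$\mathbb EF(\hat w)-F^*\le2\Delta\exp\Big(-\frac R{3\chi\tau}\Big)+\frac{3\chi V}{\mu R}. \tag{14}$$

*Proof.* First suppose that the cycles are as in Section III.

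*One call of level $m+1$.* All clients are fast, so $P=q+\sum_if_i$ and $Z=V/t_{m+1}$. Write each input as $y_i=\bar y_i+\zeta_i$ with $\mathbb E\|\zeta_i\|^2\le\nu_i$. Here $\bar y_i$ is $\nabla a_i$ from the preceding call, or $\nabla f_i(w_0)$ initially. Define
$$e_{\rm in}=\mathbb E\Big[\frac\lambda2\|c-\hat x\|^2+\sum_i\frac{\|\bar y_i-\nabla f_i(\hat x)\|^2}{2L_i}\Big].$$
Define $e_{\rm out}$ in the same way from the outputs of the call. By (4) and (5), it is at most the expected error of the call.

Condition (3) implies (10), and also $Kh_i/\lambda\le1/(16L_i)$. Apply Lemma 5 conditionally on the inputs, and separate $\zeta_i$ from $\bar y_i$ in $Q$. Since $\sum_ih_i\nu_i\le Z$,
$$e_{\rm out}\le\frac{e_{\rm in}}4+\frac{3KV}{\lambda t_{m+1}}\le\frac{e_{\rm in}}4+\frac{\varepsilon'}3. \tag{15}$$
We also use the following consequence of smoothness, convexity and $\nabla P(\hat x)=0$:
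$$P(x)-P(\hat x)\ge\frac\lambda2\|x-\hat x\|^2+\sum_i\frac{\|\nabla f_i(x)-\nabla f_i(\hat x)\|^2}{2L_i}. \tag{16}$$

*Phase 1.* Here $P=F$, so (16) gives $e_{\rm in}\le\Delta$ for the first call. By (15) and induction, $e_{\rm out}\le\varepsilon'$ in every call. The phase ends with $e_{\rm out}\le\varepsilon/4$.

*Phase 2.* Let $P'=P+\frac\lambda2\|\cdot-c\|^2$ be the next objective, with minimizer $\hat x'$. Comparing $P'(\hat x')$ with $P'(\hat x)$ gives
$$\min P'-\min P=P(\hat x')-P(\hat x)+\frac\lambda2\|\hat x'-c\|^2\le\frac\lambda2\|\hat x-c\|^2. \tag{17}$$
In the new $e_{\rm in}$, add and subtract $\nabla f_i(\hat x)$. By (16) at $\hat x'$ and by (17), the new $e_{\rm in}$ is at most twice the old $e_{\rm out}$. Inductively it is at most $\frac83\varepsilon'$, so (15) again gives $e_{\rm out}\le\varepsilon'$.

Let $n=\lceil\log_2\kappa\rceil$. The final objective dominates $F$, and it is $2\lambda$-smooth because its curvature $\lambda$ is at least $L$. Summing (17) over the phase gives
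$$\mathbb EF(\hat w)-F^*\le\frac\varepsilon4\Big[\sum_{l=0}^{n-1}(3/4)^l+2(3/4)^n\Big]\le\varepsilon.$$

*Number of rounds.* We have $\sqrt{\Lambda/\mu}\le\tau$. The second term in (3) grows geometrically in Phase 1, and both terms decay geometrically in Phase 2. Hence the values of $t_{m+1}$ sum to at most
$$CK\Big(\tau\log\frac{2\Delta}\varepsilon+E_{\max}\log(2\kappa)+\frac V{\mu\varepsilon}\Big).$$
By Lemma 1, (2) holds with $C^m$ in place of $\chi$.

*General cycles.* Fix an integer $b\ge2$ and round each $E_i$ up to the nearest number of the form $E_{\min}b^l$. A schedule feasible for the rounded cycles is feasible for the original ones. The quantities $\tau$, $V$ and $E_{\max}$ grow by at most a factor $b$, and
$$m\le\min\{m_0,\ 2+\log_b(E_{\max}/E_{\min})\}.$$
The total factor is $bC^m$. The better of $b=2$ and $b=\lceil\exp\sqrt{\log(2E_{\max}/E_{\min})}\rceil$ gives the stated $\chi$.

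For (14), take $\varepsilon$ equal to its right-hand side, and output $w_0$ if this exceeds $\Delta$. ∎

### C. Converse

The schemes considered here may be randomized. They may also choose their schedules and local query points adaptively and without restriction. We take $w_0=0$.

**Lemma 6** (Split chain). Let $L>\mu$, and let $\mathcal A$ be a set of clients of total weight $p\in(0,1)$. Put $\ell=\min\{p,1-p\}(L-\mu)$. Suppose that, whatever answers it receives, an $R$-round scheme's queries can be ordered into $n$ consecutive, possibly empty, blocks. Suppose the odd blocks query only clients outside $\mathcal A$, and the even blocks only clients in $\mathcal A$. Then, in sufficiently large dimension, some instance with exact gradients and $F(0)-F^*=\Delta$ has
$$\mathbb EF(\hat w)-F^*\ge\frac\Delta4\big(1+\sqrt{2\mu/\ell}\big)^{-4(n+1)}.$$

*Proof.* Let $\theta\in(0,1)$ solve $\theta+1/\theta=2+2\mu/\ell$. Then $\theta^{-1/2}\le1+\sqrt{2\mu/\ell}$, so it suffices to prove the bound $\frac\Delta4\theta^{2n+2}$.

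*The instance.* Take orthonormal vectors $e_0,\dots,e_H$ and write $x_l=\langle e_l,w\rangle$. For $1\le l\le H$, *link* $l$ is the constraint $|x_l-x_{l-1}|\le\delta$. Let $\mathcal K_{\rm even}$ and $\mathcal K_{\rm odd}$ be the sets of points in the ball $\|w\|\le\rho$ that satisfy all even links and all odd links, respectively. For $i\in\mathcal A$, set
$$F_i(w)=\frac\mu2\|w\|^2-bx_0+\frac\ell{2p}\operatorname{dist}^2(w,\mathcal K_{\rm even}),$$
where $b>0$. For the other clients use $1-p$ and $\mathcal K_{\rm odd}$. Half the squared distance to a closed convex set is convex and $1$-smooth, and its gradient is $w$ minus the projection of $w$. Thus Assumptions 1 and 2 hold.

When $\delta=0$ and $\rho=\infty$,
$$F(w)=\frac\mu2\|w\|^2-bx_0+\frac\ell4\sum_{l=1}^H(x_l-x_{l-1})^2.$$
The stationarity equations give $x_l^*\propto\theta^l+\theta^{2H+1-l}$ and $b=\mu\sum_lx_l^*$. Also $F(0)-F^*=bx_0^*/2$. Therefore
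$$\frac{\frac\mu2\sum_{l>n}(x_l^*)^2}{F(0)-F^*}\longrightarrow\frac{\theta^{2n+2}}{1+\theta}\qquad(H\to\infty).$$
Fix $H$ so that this ratio exceeds $\theta^{2n+2}/2$. By continuity of the minimizer and the minimum, it still does so for a small $\delta>0$.

Next take $\rho=\|w^*\|$. Imposing the ball can only increase $F$. It leaves $F(0)$ and $F(w^*)$ unchanged, because projection onto a convex set containing $0$ does not increase the norm. Finally, scale $b,\delta,\rho$ together so that $F(0)-F^*=\Delta$. None of these choices depends on $d$.

*Hiding the directions.* Draw the orthonormal vectors uniformly at random and fix the scheme's random seed. Consider a modified run in which queries in block $j$ are answered using only the ball and the links numbered at most $j$. Every projection $v$ computed in that block has norm at most $\rho$ and depends only on $e_0,\dots,e_j$. For $l>j$, it follows that
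$$\mathbb E\langle e_l,v\rangle^2\le\frac{\rho^2}{d-H-1}.$$

There are at most $NTR$ queries. By Markov's inequality and a union bound, all these inner products are at most $\delta/2$ in absolute value, with probability tending to $1$ as $d\to\infty$. The omitted links of the queried clients are numbered at least $j+2$, so on this event $v$ satisfies them. It is then the true projection, and the two runs coincide.

The output of the modified run depends only on $e_0,\dots,e_n$. Project it onto the ball, which does not increase its distance to $w^*$. Its coordinates with $l>n$ then tend to zero in probability, uniformly in the seed. By strong convexity, the expected error has lower limit at least
$$\frac\mu2\sum_{l>n}(x_l^*)^2>\frac\Delta2\theta^{2n+2}.$$
For large $d$, some fixed choice of the vectors therefore gives the claim. ∎

**Theorem 2.** Let $\kappa\ge2$, $\max_ip_i\le2/3$ and $R\ge E_{\max}$, and put
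$$\tau_0=\sqrt\kappa+\max_i\frac{E_i}{\log\big(1+(p_i\kappa)^{-1/2}\big)}.$$
In sufficiently large dimension, for every $R$-round scheme with unlimited batteries there is an instance satisfying Assumptions 1–3 and $F(0)-F^*\le\Delta$ on which
$$\mathbb EF(\hat w)-F^*\ge\max\Big\{\frac\Delta4e^{-144R/\tau_0},\ \min\Big\{\frac\Delta2,\frac V{32\mu R}\Big\}\Big\}.$$

*Proof.* *The first term.* Some set $\mathcal A$ has weight in $[1/3,2/3]$. To find it, take one client of weight at least $1/3$ if there is one, and otherwise add clients until the weight reaches $1/3$. For this set, Lemma 6 applies with $\ell\ge L/6$ and $n=2R$. It gives the lower bound $\frac\Delta4e^{-42R/\sqrt\kappa}$.

For $\mathcal A=\{i\}$, it applies with $\ell\ge p_iL/4$ and $n=2\lceil R/E_i\rceil+1$. Since $n+1\le6R/E_i$ and $\log(1+3x)\le3\log(1+x)$, it gives
$$\frac\Delta4\exp\Big(-\frac{72R}{E_i}\log\big(1+(p_i\kappa)^{-1/2}\big)\Big).$$
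One of the two summands of $\tau_0$ is at least $\tau_0/2$, which proves the first term.

*The second term.* Assume $V>0$. Client $i$ draws at most $n_i=T\lceil R/E_i\rceil$ gradients. Put $v=\sum_ip_i^2\sigma_i^2/n_i\ge V/(2R)$. For a unit vector $e$, consider the two instances
$$F_i^\pm(w)=\frac\mu2\|w\|^2\pm\frac{a\,p_i\sigma_i^2}{n_i}\langle e,w\rangle,$$
with Gaussian gradient noise of variance $\sigma_i^2$ along $e$. Both have initial error $D=a^2v^2/(2\mu)$. Choose $a$ so that $D=\min\{\Delta,v/(8\mu)\}$.

By the chain rule, the relative entropy between the two transcripts is at most $2a^2v\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The errors of any fixed output on the two instances sum to at least $2D$. Hence one of the two expected errors is at least $D/2$. ∎

Since $\log(1+x)\le x$, we have $\tau\le\tau_0+E_{\max}$. If $\kappa\ge\min\{E_{\max}^2,1/p_{\min}\}$, then $\tau_0\ge E_{\max}$. In that case, under the conditions on $\kappa$ and $p_i$ in Theorem 2 and for $\varepsilon\le\Delta/(C\kappa)$, the optimal number of rounds is
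$$\Big(\sqrt\kappa+\max_iE_i\sqrt{p_i\kappa}\Big)\log\frac\Delta\varepsilon+\frac V{\mu\varepsilon}$$
up to a factor $O(\chi)$, for every battery size. For smaller $\kappa$, the ratio $\tau/\tau_0$ is at most $1+\log(1+(p_{\min}\kappa)^{-1/2})$. A similar logarithm is known for well-conditioned finite sums [11].

## V. Comparison with Benchmarks

We compare proved guarantees and report no simulations.

*Benchmark 1: waiting for the slowest client.* In each block of $E_{\max}$ rounds, client $i$ sends $\lfloor E_{\max}/E_i\rfloor$ messages at a common point. The resulting gradient estimate has variance at most $2V/E_{\max}$. The method of [7] needs $O(\sqrt\kappa\log(2\Delta/\varepsilon)+\sigma^2/(\mu\varepsilon))$ unbiased gradients of variance $\sigma^2$. This gives $O(E_{\max}\sqrt\kappa\log(2\Delta/\varepsilon)+V/(\mu\varepsilon))$ rounds.

*Benchmark 2: L-Katyusha.* Use exact gradients, independent participation with probabilities $1/E_i$, and a full gradient with probability $1/E_{\max}$. This violates the energy constraint. By [9, Theorem 3.2 and Table 1], the coefficient of $\log(1/\varepsilon)$ is of order
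$$E_{\max}+\sqrt\kappa+\sqrt{\kappa E_{\max}\max_ip_i(E_i-1)}.$$

**Energy profile.** For $n\ge2$, let one client have cycle $n$ and weight $n^{-2}$. Let $n^6$ further clients have cycle $n^3$ and share the remaining weight equally. Take $\kappa=n^8$, exact gradients, and $\varepsilon\le\Delta/(C\kappa)$. There are two distinct cycles, so $\chi$ is a constant.

| Scheme | Obeys the energy constraint | Rounds per unit of $\log(\Delta/\varepsilon)$ |
|---|---|---|
| Benchmark 1 | yes | $O(n^7)$ |
| Benchmark 2 | no | $O(n^5)$ |
| Theorem 1 | yes | $O(n^4)$ |
| Any scheme (Theorem 2) | yes | $\Omega(n^4)$ |

Here the network with unit batteries attains the order $\sqrt\kappa$ of a network with no energy limits.

## VI. Conclusion

We have replaced the sublinear, $E_{\max}^2$-dependent guarantee of [1] by an accelerated one that holds with unit batteries and local scheduling. The converse shows that larger batteries, central scheduling and local model updates can improve it only by a limited factor in the worst case.

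Our constants are large and have not been optimized. We do not know whether $\chi$ can be made universal when there are many energy classes. For such profiles, Benchmark 1 has the smaller factor on the noise term. The logarithmic gap between $\tau$ and $\tau_0$ for well-conditioned problems also remains open.

## References

[1] B. Güler and A. Yener, "Sustainable federated learning," arXiv:2102.11274, 2021.

[2] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," NeurIPS, 2021.

[3] B. Ying, Z. Li, and H. Yang, "Exact and linear convergence for federated learning under arbitrary client participation is attainable," NeurIPS, 2025.

[4] S. Jahanbazi, M. Ashraf, R. D. Souza, and O. L. A. López, "EH-FedSAG: Variance-reduced federated learning with energy-aware participation in energy-harvesting IoT," arXiv:2606.18758, 2026.

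[5] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[6] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," NeurIPS, 2023.

[7] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II," SIAM J. Optim., 2013.

[8] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," STOC, 2017.

[9] X. Qian, Z. Qu, and P. Richtárik, "L-SVRG and L-Katyusha with arbitrary sampling," arXiv:1906.01481, 2019.

[10] N. Wang and S. Zhang, "A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers," arXiv:2208.06524, 2022.

[11] R. Hannah, Y. Liu, D. O'Connor, and W. Yin, "Breaking the span assumption yields fast finite-sum minimization," NeurIPS, 2018.

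[12] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," NeurIPS, 2014.

[13] O. Güler, "New proximal point algorithms for convex minimization," SIAM J. Optim., 1992.

[14] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," SIAM J. Optim., 2013.

[15] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," NeurIPS, 2015.

[16] O. Shamir, "Without-replacement sampling for stochastic gradient methods," NeurIPS, 2016.

[17] Z. Allen-Zhu, "How to make the gradients small stochastically," NeurIPS, 2018.

[18] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[19] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

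[20] B. Woodworth, "The minimax complexity of distributed optimization," arXiv:2109.00534, 2021.
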